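# FINITE-HORIZON ALLOCATIONS FOR k-OUT-OF-n SYSTEMS WITH LINEAR RESPONSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A component works with probability $\min(x,1)$ when $x$ is spent on it. At least $k$ of $n$ components must work, and the budget is $y$, where $0<y<k$. For components built one at a time, Derman, Lieberman and Ross conjectured an optimal policy. Storopoli recently showed that it is optimal for small budgets but not in general.

We show that, for $k\ge2$, the conjectured investment is a lower bound on every optimal investment. For $3\le k<n$ the conjectured policy is optimal exactly when $y\le n/(n-k+1)$, apart from one further interval of budgets when $n=k+1$ or $(n,k)=(5,3)$. For $y/n$ bounded away from 0 and 1, we find the maximal reliability to within $O(1/n)$ and give an explicit policy attaining it to that accuracy. Over this range the largest loss of the conjectured policy is asymptotic to $(\log n)/(9\sqrt{2\pi e}\,n)$.

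When all investments are made at once, $k\ge 2$ and $k-1<y<k$, the best number of components to fund is either $k$ or within an absolute constant of $\min\{n,\ y/(3(y-k+1))\}$.

## 1. Introduction.

A system needs $k$ working components, and at most $n$ can be built. An investment, or *stake*, of $x\in[0,1]$ produces a working component with probability $x$, and the stakes may total at most $y$. We wish to maximize the probability that the system works. In the sequential case each outcome is seen before the next stake is chosen. The maximum is then the sharp bound on the probability that $k$ of $n$ successive events occur when their conditional probabilities sum to at most $y$. In the non-sequential case the stakes are fixed in advance.

Derman, Lieberman and Ross [3] left one question open in each case. They solved the sequential problem for $k\le2$ and conjectured that, for every $k$, it is optimal to use the policy $\pi^*$ which stakes
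$$\max\{y/n,\ y-k+1\}$$
when $n$ stages, $k$ needed components and a fortune $y\le k$ remain. In the non-sequential case they recalled that the budget should be divided equally among some number $r$ of components, and asked for the best $r$.

Storopoli [6] proved that the limiting form of $\pi^*$ is optimal when the number of stages is unbounded. For a fixed number of stages he proved that $\pi^*$ is optimal for small budgets, and that it is not optimal in general. We take up what this leaves: where $\pi^*$ fails, how much it loses, and what should replace it.

Section 2 shows that $\pi^*$ can err only by staking too little, and determines the states from which it is optimal. Section 3 contains the main result, an expansion of the optimal reliability together with a corrected policy. The expansion has a term of order $(\log n)/n$ which $\pi^*$ misses entirely. Section 4 locates the best $r$. We do not obtain a closed form for the optimal stake in every state.

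## 2. The Sequential Case; Exact Results.

Let $V_{n,k}(y)$ be the maximal probability of success from the state $(n,k,y)$. Then $V_{n,0}=1$, $V_{n,k}=0$ for $k>n$, and otherwise
$$V_{n,k}(y)=\max_{0\le x\le\min(1,y)}\{xV_{n-1,k-1}(y-x)+(1-x)V_{n-1,k}(y-x)\}.$$
These functions are continuous and nondecreasing in $y$. For $k\ge1$ we set $V_{n,k}(y)=0$ when $y<0$.

Call a state *live* if $0<y<k\le n$. These are exactly the states with $0<V<1$, since Markov's inequality gives $V_{n,k}(y)\le y/k$. In live states $V_{n,1}(y)=y$. Also $V_{k,k}(y)=(y/k)^k$, with $y/k$ the only optimal stake.

**Proposition 1:** Let $1\le k\le n$.

(a) Every live state has an optimal stake in $(0,1)$.

(b) $V_{n,k}$ is convex on $[0,k]$.

(c) In a live state with $k\ge2$, every optimal stake satisfies $0<x<1$ and $0<y-x\le k-1$. In particular $V_{n,k}(y)$ strictly exceeds both $V_{n-1,k}(y)$ and $V_{n-1,k-1}(y-1)$.

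(d) The left derivative of $V_{n,k}$ at $k$ is $1-V_{n-1,k}(k-1)$.

**Proof:** (a) Use induction on $n$. If a stake $j\in\{0,1\}$ is optimal, then $(n-1,k-j,y-j)$ has the same value and so is live. Follow an optimal policy for that state whose first stake is in $(0,1)$, and make the stake $j$ last.

(b) Let $x\in(0,1)$ be optimal at $y$ and put $z=y-x$. The return from staking $t-z$ at fortune $t$ is
$$V_{n-1,k}(z)+(t-z)\,[V_{n-1,k-1}(z)-V_{n-1,k}(z)].\tag{1}$$
This line lies below $V_{n,k}$ near $y$ and touches it at $y$. A continuous function with a local supporting line at every interior point is convex.

(c) The case $n=k$ is clear, so let $n>k$ and use induction on $n$. Since $k\ge2$ and the value is positive, $y-x>0$.

Suppose $j\in\{0,1\}$ is optimal. Let $x'\in(0,1)$ be optimal in $(n-1,k-j,y-j)$ and put $z=y-x'$. The state $(n-1,k,z)$ is live, so
$$V_{n-1,k-1}(z)\ge V_{n-2,k-1-j}(z-j),\qquad V_{n-1,k}(z)>V_{n-2,k-j}(z-j),$$
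the second by induction. Hence $x'$ does strictly better than $j$ in $(n,k,y)$, a contradiction.

Finally suppose $y-x>k-1$. Put $d=k-y$ and $c=1-V_{n-1,k}(k-1)>0$, so that $0<x<1-d$. By (b), the stake $x$ leads to eventual failure with probability at least $(1-x)(d+x)c>dc$. The stake $1-d$ leads to failure with probability $dc$, so $x$ is not optimal.

(d) This is clear for $k=1$. For $k\ge 2$, (c) shows that $z\to k-1$ in (1) as $y\uparrow k$. ∎

The next proposition compares an optimal stake with the two stakes that may follow it.

**Proposition 2:** Let $x$ be optimal in a live state with $2\le k<n$, and put $z=y-x$. Let $x_0$ be an optimal stake after a failure.

(a) If $k=2$, then $x\ge x_0$, with equality when $z<1$.

(b) If $k\ge3$, $z<k-1$, and $x_1$ is an optimal stake after a success, then $x$ is an average of $x_0$ and $x_1$ with both weights positive.

(c) If $k\ge3$ and $z=k-1$, then $x>x_0$.

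**Proof:** Put $x_1=z$ in (a) and $x_1=1$ in (c); these stakes are optimal after a success. Let $z_i=z-x_i$ and $M=V_{n-2,k-1}$. The function $M$ is convex on $(-\infty,k-1]$. Let $s$ be the slope of its chord between $z_0$ and $z_1$, or any subgradient at $z_0$ if the two points coincide.

Change the first stake so as to leave $t$ in place of $z$, and change the second stakes so that they still leave $z_0$ and $z_1$. The return is $(y-t)\ell_1(t)+(1-y+t)\ell_0(t)$, where
$$\ell_1(t)=M(z_1)+\alpha(t-z_1),\qquad \ell_0(t)=M(z_0)-\beta(z_0+1-t),$$
with $\alpha=V_{n-2,k-2}(z_1)-M(z_1)$ and $\beta=M(z_0)-V_{n-2,k}(z_0)$. Its derivative at $t=z$ is
$$(s-\beta)(x-x_0)-(\alpha-s)(x_1-x).\tag{2}$$
If $z<k-1$, then $t$ can be moved either way and (2) vanishes. If $z=k-1$, then $t$ can be decreased and (2) is nonnegative.

By Proposition 1(c), $\ell_0(z)=V_{n-1,k}(z)>M(z-1)$. Since $z_1\ge z-1$, convexity gives
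$$\beta<\frac{M(z_0)-M(z-1)}{z_0-(z-1)}\le s .$$

In case (a), $\alpha=s=1$. In case (b), $\ell_1(z)=V_{n-1,k-1}(z)>M(z)$, so
$$\alpha>\frac{M(z)-M(z_1)}{z-z_1}\ge s.$$
In case (c), $z_1=k-2$ and $\alpha=1-M(k-2)$ is the slope of the chord of $M$ over $[k-2,k-1]$. The left derivative of $M$ at $k-1$ is $1-V_{n-3,k-1}(k-2)>\alpha$, so $M$ is not affine on this interval. As $z_0$ is interior to it, again $\alpha>s$. All three assertions now follow from (2). ∎

**Theorem 1:** In a live state with $k\ge2$, every optimal stake is at least $\max\{y/n,\ y-k+1\}$. If $y\le n/(n-k+1)$, then $y/n$ is the only optimal stake. If $y>n/(n-k+1)$, then $y/n$ is not optimal.

**Proof:** The case $n=k$ is known. Let $n>k$, use induction on $n$, and keep the notation of Proposition 2. By induction $x_0\ge z/(n-1)$, and in case (b) also $x_1\ge z/(n-1)$. Hence $x\ge z/(n-1)$, that is, $x\ge y/n$. The bound $x\ge y-k+1$ is in Proposition 1(c).

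If $y\le n/(n-k+1)$, then
$$z\le\frac{(n-1)y}{n}\le\frac{n-1}{n-k+1}\le k-1.$$
When $z=k-1$ these are all equalities, so $x=y/n$. Otherwise induction gives $x_0=z/(n-1)$, and also $x_1=z/(n-1)$ if $k\ge3$. Proposition 2 then gives $x=y/n$.

Now let $y>n/(n-k+1)$. For $k=2$ we have $x\ge y-1>y/n$. For $k\ge3$, suppose that $x=y/n$. Then $x_0\ge x$, which excludes case (c). Also $z>(n-1)/(n-k+1)$, so $x_1>x$ by induction. This contradicts (b). ∎

The policy $\pi^*$ is optimal when $k\le2$ [3] and when $n=k$. The remaining cases are as follows.

**Theorem 2:** Let $3\le k<n$ and $0<y<k$.

(a) If $n\ge k+2$ and $(n,k)\ne(5,3)$, then $\pi^*$ is optimal if and only if $y\le n/(n-k+1)$.

(b) If $n=k+1$ or $(n,k)=(5,3)$, there is a number $a_{n,k}$, strictly between $n(k-1)/(n-1)$ and $k$, such that $\pi^*$ is optimal if and only if $y\le n/(n-k+1)$ or $y\ge a_{n,k}$.

**Proof:** The condition $y\le n/(n-k+1)$ is inherited by the live successors of the stake $y/n$. Under it, Theorem 1 shows that $\pi^*$ acts optimally while $k\ge2$, and it also does so when $k=1$.

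Let $y>n/(n-k+1)$. By Theorem 1, $\pi^*$ is optimal if and only if the stake $y-k+1$ is feasible and optimal, and $\pi^*$ is optimal from $(n-1,k,k-1)$. In that state $\pi^*$ stakes $(k-1)/(n-1)$. So the last requirement is equivalent to $k-1\le(n-1)/(n-k)$, or $(k-2)(n-k-1)\le1$. This holds just in the cases listed in (b).

Put $f=V_{n-1,k}(k-1)$. On $[k-1,k]$ the stake $y-k+1$ returns $1-(k-y)(1-f)$. This is an affine minorant of the convex function $V_{n,k}$, and the two agree at $k$. They therefore agree exactly on an interval $[a_{n,k},k]$, and Theorem 1 gives $a_{n,k}>n(k-1)/(n-1)$.

To see that $a_{n,k}<k$, let $d=k-y\downarrow 0$. For $0<t\le d$, the return from the stake $1-d+t$ exceeds that from $1-d$ by at most
$$t(1-f)-(1-d+t)\,[1-V_{n-1,k-1}(k-1-t)]=t\,[V_{n-2,k-1}(k-2)-f+o(1)],$$
by Proposition 1(d). This is negative for small $d$ by Proposition 1(c). ∎

**Remarks.**

(i) That small budgets suffice, and that $\pi^*$ can fail, are Storopoli's results [6]. Theorem 2 adds the complete classification.

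(ii) For example, from $(4,3,2.4)$ the policy $\pi^*$ stakes $0.6$ and returns $0.5964$. A first stake of $0.65$ returns more than $0.5975$.

## 3. The Sequential Case; Large Systems.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For a state $(n,k,y)$ put
$$p=y/n,\qquad v=p(1-p),\qquad T=nv,\qquad d=k-y,\qquad u=d/\sqrt T .$$
Thus $d$ is the amount by which the fortune falls short of a certain success.

For $0\le\theta\le2$, let $\pi_\theta$ be the policy which, in a live state with $n\ge2$, stakes
$$\max\Big\{p+\theta\,\frac{p(1-p)}{3(1+d)},\ \ 1-d\Big\}.$$
It stakes $y$ at the last stage, and buys certain successes once $d=0$. These stakes are feasible, and $\pi_0=\pi^*$. Let $U^\theta_{n,k}(y)$ be the probability of success under $\pi_\theta$.

**Theorem 3:** Uniformly over live states with $T\ge1$ and over $0\le\theta\le2$,
$$V_{n,k}(y)=2\Phi(-u)+\frac{(1-2p)\,u^2\phi(u)}{3\sqrt T}+\frac{u\phi(u)\log T}{9n}+O(1/T)\tag{3}$$
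and
$$V_{n,k}(y)-U^\theta_{n,k}(y)=(1-\theta)^2\,\frac{u\phi(u)\log T}{9n}+O(1/T).\tag{4}$$
In particular, fix $0<\varepsilon<1/2$ and consider the live states with $n$ stages and $\varepsilon\le y/n\le1-\varepsilon$. The loss of $\pi_1$ over these states is $O(1/n)$, while the largest loss of $\pi^*$ is
$$\frac{\log n}{9\sqrt{2\pi e}\;n}+O(1/n).$$

We construct an approximate solution of the optimality equation, and a second function that absorbs its errors.

Regard $d$, $T$ and $p$ as independent variables, and put
$$\gamma=1-2p,\qquad \rho=(T+d^2)^{1/2},\qquad \mathcal L=\partial_T-\tfrac12\partial_d^2 .$$
Subscripts $d$ and $T$ denote partial derivatives. Define
$$F_0=2\Phi(-u),\qquad K=\frac{2u\phi(u)}T,\qquad F_1=\frac{u^2\phi(u)}{3\sqrt T},$$
$$F_2=\Big(\frac{1-6v}{24}+\frac{\gamma^2}{36}\Big)TK_{dd}+\frac{\gamma^2}{72}T^2K_{dddd},$$
$$G=F_0+\gamma F_1+F_2,\qquad H=\frac v9\,K\log\frac T{1+d}.$$
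These functions extend smoothly to $d,T\ge0$, $\rho>0$, and vanish to all orders at $T=0$. Since $K$ is odd in $d$, we have $G=1$ and $H=0$ when $d=0$. With a constant $b$ to be chosen, define also
$$Y=(1+d)^{1/2}(10T+d^2)\rho^{-5},\qquad Z=Y-b\,T^{-1/4}K .$$
Note that $Y\ge\rho^{-3}$.

For a stake $x$ write
$$h=x-p,\qquad w=x(1-x),\qquad \tau=w+\frac n{n-1}h^2,\qquad h_0=\frac v{3(1+d)}.$$
Direct calculation shows that one stage changes $(d,T,p)$ into
$$\Big(d+\xi,\ \ T-\tau,\ \ p-\frac h{n-1}\Big),\tag{5}$$
where $\xi=x-1$ with probability $x$ and $\xi=x$ otherwise. Call the stage *admissible* if $n\ge2$, $0<p<1$, $\rho\ge10$, and both successors have $d\ge0$ and $0\le p\le1$. Let $\Delta f$ denote the expected change of $f$ over such a stage.

Errors are measured by
$$\omega=\rho^{-3}(1+u)^N\phi(u),\qquad R=w\rho^{-3}(1+d)^{-3/2}+h^2\rho^{-9/2},$$
where $N$ is a sufficiently large absolute constant. The next two estimates are proved after the theorem.

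**Lemma 1:** At admissible stages,
$$\Delta G=K\big(hh_0-\tfrac12h^2\big)+O(h^2\omega+R),\qquad \Delta H=-\tfrac12Kh_0^2+O(h^2\omega+R).$$

**Lemma 2:** There are $b,c>0$ such that, for all sufficiently large $\rho$, we have $Z+K\ge Y/2$, and at admissible stages both $\Delta Z$ and $\Delta(Z+K)$ are at most $-cR+O(h^2\omega/\rho)$.

**Proof of Theorem 3:** *Step 1: the return of $\pi_\theta$.* Put $F=G+(2\theta-\theta^2)H$. Let $\tilde Z=Z+K$ when $d>0$, and $\tilde Z=0$ when $d=0$. Take $\rho_0$ large. A stage of $\pi_\theta$ from a live state with $\rho\ge\rho_0$ is admissible, because $x\ge1-d$. There are two kinds of stage.

If $h=\theta h_0$, then $w\ge v-h\ge v/3$. Hence $h^2\le w/(1+d)^2$ and $h^2\omega=O(R)$. The main terms in Lemma 1 cancel, so $\Delta F=O(R)$. Lemma 2 gives $\Delta\tilde Z\le-cR/2$.

Otherwise $x=1-d$ and $d<1$, and each of $h$, $h_0$ and $w$ lies in $[0,x]$. Here $K=O(\rho^{-3})$, so $\Delta F=O(x\rho^{-3})$. With probability $x$ the next state has $d=0$, where $Z+K=Y\ge\rho^{-3}$ is replaced by zero. Hence $\Delta\tilde Z\le-x\rho^{-3}/2$.

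In both cases $|\Delta F|\le-C\Delta\tilde Z$ for all sufficiently large $C$. Start with $\rho\ge\rho_0$, and stop at the first state that is not live or has $\rho<\rho_0$. Up to that time $F+C\tilde Z$ is a supermartingale and $F-C\tilde Z$ is a submartingale. By (5), the stopping state has $\rho\ge\rho_0/2$. There $|U^\theta-F|\le C\tilde Z$ if $C$ is large, as the following cases show.

- If $d=0$, then $U^\theta=F=1$.
- If $d>0$ and $\rho<\rho_0$, then $F$ is bounded and $\tilde Z\ge\rho_0^{-3}/2$.
- In the remaining case $y=0$ or $k>n$, so $U^\theta=0$ and $T\le d$. Then either $T=0$ or $u^2\ge d\ge\rho/2$. Hence $F=O(\rho^{-3})$.

Optional stopping gives $|U^\theta-F|\le C\tilde Z=O(\rho^{-2})$ at the initial state. Thus
$$U^\theta_{n,k}(y)=G+(2\theta-\theta^2)H+O(1/T).\tag{6}$$
This also holds, trivially, when $T\ge1$ and $\rho<\rho_0$.

*Step 2: a bound for all policies.* Now put $F=G+H$ and $\eta=h-h_0$. By Lemma 1 there is a constant $B$ with
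$$\Delta F\le-\tfrac12K\eta^2+B(h^2\omega+R).$$
Let $d_0=5(B+1)2^N$. We claim that, for some constant $B'$,
$$-\tfrac12K\eta^2+(B+1)h^2\omega+BR\le B'R\qquad\text{when }d\ge d_0.\tag{7}$$
From $v\le w+|h|$ we get $|h|\le\frac32|\eta|+w/(2(1+d))$, and so $h^2\le5\eta^2+w/(1+d)^2$. This proves (7) when $K\ge10(B+1)\omega$.

Otherwise, since $K\ge2d\phi(u)\rho^{-3}$, we have $d<5(B+1)(1+u)^N$. This forces $u>1$ and $\rho=O((1+u)^N)$. Then $\omega=O(\rho^{-9/2})$, and (7) holds again.

Let $\bar F=F+CZ$. We show that if $C$ is large, and then $T$ is large enough, the following hold.

(i) $\Delta\bar F\le0$ at every admissible stage with $d\ge d_0$.

(ii) For fixed $n$ and $k$, $\bar F$ is concave in $y$ where $0\le d\le d_0$.

(iii) $\bar F\ge0$, and $\bar F\ge1$ when $d=0$.

For (i), take $C\ge B'/c$. When $\rho$ is large, $C$ times the error term in Lemma 2 is at most $h^2\omega$, so (7) applies.

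For (ii), the derivatives of $d$, $T$ and $p$ with respect to $y$ are $-1$, $\gamma$ and $1/n$. The second derivative of $T$ is $-2/n$, and $1/n\le1/T$. For $d\le d_0$, the second $y$-derivative of $F$ is therefore $O(T^{-3/2})$, while that of $Z$ is
$$-\big(\tfrac52+o(1)\big)(1+d)^{-3/2}T^{-3/2}.$$
A large $C$ makes the second derivative of $\bar F$ negative.

For (iii), there is a constant $C'$ with
$$|\bar F-F_0-CY|\le C'\rho^{-1}(1+u)^N\phi(u).$$
Since $F_0\ge\phi(u)/(1+u)$, the right side is at most $F_0$ unless $(1+u)^{N+1}>\rho/C'$. In that event it is $o(\rho^{-3})$, and so at most $CY$. When $d=0$ we have $\bar F=1+CY$.

To keep $T$ large until the end, we pad the state. Choose an integer $L$ so that (i)–(iii) hold, and $\rho\ge10$, whenever $T\ge L/2$. For $0\le y\le\min(k,n)$, let $W_{n,k}(y)$ be the value of $\bar F$ at the state
$$(n+2L,\ k+L,\ y+L).$$
This state has the same $d$ as $(n,k,y)$, and has $T\ge L/2$.

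We prove $V_{n,k}\le W_{n,k}$ by induction on $n$. At states that are not live, use (iii). At a live state with $d\ge d_0$, every stake leaves a fortune of at most $k-1\le n-1$. The padded stage is therefore admissible, and the inequality follows from (i), the induction hypothesis and the optimality equation.

It remains to treat $\max(0,k-d_0)\le y\le k$. The inequality is now known at both ends of this interval. On it $V_{n,k}$ is convex by Proposition 1(b), and $W_{n,k}$ is concave by (ii). So the inequality holds throughout.

Padding increases $T$ by at most $L$ and changes $p$ by $O(1/n)$. For $T\ge1$ we have $F_T=O(1/T)$, $\partial F/\partial p=O(1)$ and $Z=O(1/T)$. Hence $V_{n,k}(y)\le G+H+O(1/T)$. The reverse inequality follows from (6) with $\theta=1$.

*Step 3: conclusion.* For $T\ge1$ we have $F_2=O(1/T)$ and
$$H=\frac{u\phi(u)}{9n}\,\big[\log T-2\log(u+T^{-1/2})\big]=\frac{u\phi(u)\log T}{9n}+O(1/n).$$
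This gives (3) and (4). The last assertion follows because $u\phi(u)$ has maximum $(2\pi e)^{-1/2}$ at $u=1$, and $k$ can be chosen so that $u=1+O(n^{-1/2})$. ∎

Both lemmas rest on one Taylor expansion. Say that $T^{-j/2}P(u)\phi(u)$, with $P$ a polynomial, has *order $j$*. Differentiation in $d$ raises the order by 1. Differentiation in $T$, or division by $T$, raises it by 2. Since $T^{-1/2}\le(1+u)/\rho$, we can fix $N$ so that each of the finitely many functions of order $j$ used here is $O(\rho^{3-j}\omega)$, even after multiplication by $\log(1+u)$. In particular each is $O(\rho^{-j})$.

The first four moments of $\xi$ are $0$, $w$, $-w(1-2x)$ and $w(1-3w)$, and $E|\xi|^i\le w$ for $i\ge2$. Also $\tau\le3$, and $\rho$ changes by at most a factor of 2 over an admissible stage. Suppose that $\partial_d^i\partial_T^lf=O(\rho^{-j-i-2l})$ for all $i,l$. Taylor's theorem then gives
$$\begin{aligned}\Delta f={}&-w\mathcal Lf-(\tau-w)f_T-\frac{w(\gamma-2h)}6f_{ddd}\\&+\frac{w(1-3w)}{24}f_{dddd}+\frac{\tau^2}2f_{TT}-\frac{\tau w}2f_{ddT}+O(\tau\rho^{-j-5}).\end{aligned}\tag{8}$$

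**Proof of Lemma 1:** Call a term *negligible* if it is $O(h^2\omega+R)$, and write $\simeq$ for equality up to negligible terms. We shall use
$$|w-v|\le|h|,\qquad v^2\le2\tau,\qquad 1+d\le2\rho.$$

The term $\tau\rho^{-3}(1+d)^{-3/2}$ is negligible. Indeed $\rho^{-3}=O(\omega)$ when $u\le1$, and $d\ge\rho/2$ when $u\ge1$. Hence $\tau\rho^{-9/2}$ is negligible, and so is
$$|h|v\omega(1+d)^{-3/4}\le h^2\omega+v^2\omega(1+d)^{-3/2}.$$
The same holds with $w$ in place of $v$ on the left.

Differentiation gives
$$\mathcal LF_0=\mathcal LK=0,\qquad (F_0)_{dd}=K,\qquad \mathcal LF_1=-\tfrac16K_d,$$
$$(F_1)_{ddd}=-\tfrac16(K_{dd}+TK_{dddd}),\qquad \tfrac13K_d+\frac{2F_1}T=\frac K{3d}.$$
Here $K/d=2T^{-3/2}\phi(u)$ has order 3. By (8),
$$\Delta F_0=-\frac{\tau-w}2K-\frac{w(\gamma-2h)}6K_d+\Big[\frac{w(1-6w)}{24}+\frac{(\tau-w)^2}8\Big]K_{dd}+O(\tau\rho^{-5}).$$
Since $\tau-w=h^2+O(h^2/T)$, this yields
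$$\Delta F_0\simeq-\frac{h^2}2K-\frac{w\gamma}6K_d+\frac{hv}3K_d+\frac{w(1-6v)}{24}K_{dd}.\tag{9}$$

Each other term of $G$ or $H$ has the form $a(p)f(d,T)$, with $a$ a polynomial. Its expected change is $a\,\Delta f+(\Delta a)f+(\Delta a)(\Delta f)$. By (5), $\Delta a$ is both $O(1)$ and $O(|h|v/T)$. Applying the first bound to the Taylor remainder of $\Delta f$, and the second to its other terms, shows that the last product is negligible in each case.

Since $\Delta\gamma=2h/(n-1)=2hv/T+O(|h|v/T^2)$, formula (8) gives
$$\Delta(\gamma F_1)\simeq\frac{w\gamma}6K_d+\frac{w\gamma^2}{36}(K_{dd}+TK_{dddd})+\frac{2hvF_1}T\tag{10}$$
and
$$\Delta F_2\simeq-w\mathcal LF_2=-\frac{w(1-6v)}{24}K_{dd}-\frac{w\gamma^2}{36}(K_{dd}+TK_{dddd}).\tag{11}$$
Adding (9)–(11), we obtain
$$\Delta G\simeq-\frac{h^2}2K+\frac{hvK}{3d}\simeq K\big(hh_0-\tfrac12h^2\big).$$

Next let $\Lambda=K\log(T/(1+d))$. Since $K_d=K(1/d-d/T)$,
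$$\mathcal L\Lambda=\frac K{2(1+d)^2}+\frac K{d(1+d)^2}+\frac K{T(1+d)} .$$
The last two terms are $O(\rho^{-3}(1+d)^{-2})$. The logarithm in $\Lambda$ is $O(\log\rho+\log(1+u))$, and $K=O(d\rho^{-3})$. Thus $\Lambda_T=O(\omega)$, and $\Lambda_{ddd}$, $\Lambda_{dT}$ and $\Lambda_{TT}$ are all $O(\rho^{-3}(1+d)^{-3/2})$.

Taylor's theorem now gives $\Delta\Lambda\simeq-wK/(2(1+d)^2)$. Also $(\Delta v)\Lambda=O(|h|v\omega\rho^{-1}\log\rho)$ is negligible. Therefore
$$\Delta H\simeq-\frac{vwK}{18(1+d)^2}\simeq-\frac{v^2K}{18(1+d)^2}=-\tfrac12Kh_0^2.\qquad∎$$

**Proof of Lemma 2:** Write $Y=\psi\Theta$ with $\psi=(1+d)^{1/2}$, so that $\rho^{-3}\le\Theta\le10\rho^{-3}$. Taylor's theorem gives
$$\Delta\psi\le-\frac w{24}(1+d)^{-3/2},\qquad \Delta\Theta=O(\tau\rho^{-5}).$$
Since $E|\xi|=2w$, the expected product of the increments of $\psi$ and $\Theta$ is $O(w(1+d)^{-1/2}\rho^{-4})$. Hence
$$\Delta Y\le-w\rho^{-3}(1+d)^{-3/2}\Big[\frac1{24}-O\Big(\frac{1+d}\rho\Big)\Big]+O(h^2\rho^{-9/2}).\tag{12}$$
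As $u$ and $\rho$ both tend to infinity, $\rho^{9/2}Y_T\to15/2$ and $\rho^{9/2}Y_{dd}\to35/4$. So for large $u$ and $\rho$,
$$\Delta Y=-\tau Y_T+\tfrac w2Y_{dd}+O(\tau\rho^{-11/2})\le-2\tau\rho^{-9/2}\le-R.\tag{13}$$

On any bounded range of $u$ we have $\rho^{-9/2}=O(\omega/\rho)$. By (12) and (13), we can therefore fix $\delta>0$ so that, for large $\rho$,
$$\Delta Y\le-R/48+O(h^2\omega/\rho)\qquad\text{if } u<\delta\text{ or }u>1/\delta.$$
For $\delta\le u\le1/\delta$, (12) gives the same bound with an added term $O(w\rho^{-9/2})$.

By (8),
$$\Delta(T^{-1/4}K)=\tfrac w4T^{-5/4}K+O(h^2\omega/\rho+\tau\rho^{-5}),\qquad \Delta K=O(h^2\omega/\rho+\tau\rho^{-5}).$$
The function $T^{-5/4}K$ is nonnegative, and is at least a positive multiple of $\rho^{-9/2}$ for $\delta\le u\le1/\delta$. A large $b$ therefore removes the added term. Since $\tau\rho^{-5}=O(R\rho^{-1/2})$, both bounds on expected changes follow.

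Finally, $bT^{-1/4}K\le K$ when $T\ge b^4$. When $T<b^4$ and $\rho$ is large, $u$ is at least a positive multiple of $\rho$, so $bT^{-1/4}K=o(\rho^{-3})$. In either case $Z+K\ge Y/2$. ∎

**Remarks.**

(i) Lemma 1 explains the corrected policy. A departure $h$ from the equal share wastes variance, at a cost $Kh^2/2$. It also alters the skewness, for a gain $Khh_0$. The best compromise is $h=h_0$, and the small gains accumulate to give the logarithm.

(ii) The first two terms of (3) form a corrected diffusion approximation of the kind studied by Siegmund [5]. Storopoli [6, Proposition 7] obtains the analogous correction for a lower-tail problem with unbounded horizon. The use of approximate solutions and barriers is a standard method. The difference between $\pi^*$ and the optimum first appears in the third term.

(iii) The error $O(1/T)$ is uniform in $p$, but the logarithmic term dominates it only when $u\phi(u)\,p(1-p)\log T$ is large. Theorem 3 does not give the order of the loss of $\pi^*$ when $y/n$ tends rapidly to 0 or 1.

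## 4. The Non-Sequential Case.

As recalled in [3, Section 5], the non-sequential problem reduces to maximizing
$$Q(r)=\Pr\{\mathrm{Bin}(r,y/r)\ge k\},\qquad k\le r\le n.$$
For $k=1$ the best choice is $r=1$ [3], and for $y\le k-1$ it is $r=n$ (Hoeffding [4]). Anderson and Samuels [1] study the monotonicity of such binomial probabilities. The remaining range is $k\ge2$, $k-1<y<k$. Put
$$\epsilon=y-k+1,\qquad r_0=\frac y{3\epsilon}.$$

**Theorem 4:**

(a) There is an absolute constant $C$ such that, whenever $2\le k\le n$ and $k-1<y<k$, every maximizer $r$ of $Q$ either equals $k$ or satisfies $|r-\min(n,r_0)|\le C$.

(b) Fix $0<d<1$, put $y=k-d$, and let $k$ and $n-k$ tend to infinity. If $d<\log2$, then eventually $k$ is the only maximizer. If $d>\log2$, then eventually $k$ is not a maximizer.

**Proof:** Put $m=r-k$ and $q=y/(r+1)$. Give one component the stake $x$, and each of $r$ others the stake $t=(y-x)/r$. The reliability is
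$$\Pr\{\mathrm{Bin}(r,t)\ge k\}+x\Pr\{\mathrm{Bin}(r,t)=k-1\}.$$
It equals $Q(r)$ at $x=0$ and $Q(r+1)$ at $x=q$. Its derivative in $x$ is
$$\frac{r+1}{r^2}\binom r{k-1}(q-x)(x-\epsilon)\,t^{k-2}(1-t)^m .$$
Hence $Q(r+1)-Q(r)$ has the sign of $\mu_r-\epsilon$, where $\mu_r$ is the mean of the density on $[0,q]$ proportional to
$$(q-x)g(x),\qquad g(x)=(y-x)^{k-2}(m+1-\epsilon+x)^m.$$

With $s=x-\epsilon\in(-1,1)$,
$$(\log g)'=\frac{1-s}{k-1-s}-\frac{1+s}{m+1+s}\ \in\ \Big[-\frac2{m+2},\ \frac2k\Big].$$
The density proportional to $(q-x)e^{\lambda x}$ has mean $q/3$ at $\lambda=0$. The derivative of its mean in $\lambda$ is its variance, which is at most $q^2/4$. Comparison of likelihood ratios therefore gives
$$\frac q3-\frac{q^2}{2(m+2)}\le\mu_r\le\frac q3+\frac{q^2}{2k}.\tag{14}$$

(a) Let $r>k$ be a maximizer. Then $\epsilon\le\mu_{r-1}$, and (14) gives $r\le r_0(1+3/(2r))$. So $r<r_0+3/2$, which settles the case $r=n$.

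If $r<n$, then also $\epsilon\ge\mu_r$, and (14) gives
$$r+1\ge r_0\Big(1-\frac{3q}{2(m+2)}\Big)\ge\frac{r_0}2 .$$
Consequently $r_0-r-1\le3y/(m+2)$. It now suffices to show that $k/m$ is bounded over all maximizers with $k<r<n$.

Suppose instead that $k/m\to\infty$ along a sequence of such maximizers. Then $k\to\infty$ and $q\to1$. Passing to a subsequence, we may assume that $\epsilon$ converges, and that either $m\to\infty$ or $m$ is constant.

If $m\to\infty$, then (14) and $\mu_r\le\epsilon\le\mu_{r-1}$ give $\epsilon\to1/3$. Hence $Q(k)=(y/k)^k\to e^{-2/3}>1/2$. But $\mathrm{Bin}(r,y/r)$ has mean within 1 of $k$ and variance tending to infinity, so $Q(r)\to1/2$. This is a contradiction.

If $m$ is constant, write $\epsilon$ for the limiting value, which is at most $1/3$ by (14). Then $\mu_{r-1}$ and $\mu_r$ converge to the means of the densities on $[0,1]$ proportional, respectively, to
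$$(1-x)e^{-x}(m+s)^{m-1}\quad\text{and}\quad(1-x)e^{-x}(m+1+s)^m .$$
The ratio of the second to the first has logarithmic derivative $(1+s)/((m+s)(m+1+s))>0$. So the second mean is strictly larger, contradicting $\mu_r\le\mu_{r-1}$.

(b) We have $Q(k)\to e^{-d}$. By the central limit theorem, $Q(r)\to1/2$ whenever $r-k\to\infty$. Taking $r=n$ proves the assertion for $d>\log2$.

Any sequence of maximizers $r>k$ has $r-k\to\infty$, because for each of them either $r=n$ or $k/m$ is bounded. For $d<\log2$ there can therefore be no such sequence. ∎

**Remarks.**

(i) For large $k$, and $n$ large enough not to bind, the optimal design changes abruptly. As the shortfall $k-y$ passes $\log2$, the number of funded components jumps from $k$ to about $k/(3(1-\log2))\approx1.086\,k$.

(ii) The numbers $2/3$ and $\log2$ in this proof also appear in Choi's sharp bounds on gamma medians [2].

(iii) The constant $C$ comes from a compactness argument, and we have not computed it.
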